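\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\SSs}{\mathcal{S}}
\newcommand{\CVaR}{\operatorname{CVaR}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\rend}{\hfill$\bullet$}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Iterative risk-constrained model predictive control: A short proof of the closed-loop guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the closed-loop guarantees for the distributionally robust iterative model predictive control (MPC) scheme of Zolanvari and Cherukuri. As in their work, a robustly safe initial trajectory is given, feasible finite-horizon problems are solved exactly, and an iteration begins once the earlier ones have reached the target. We observe that the controller minimizes total cost over a set of infinite trajectories that is closed under the time shift. This gives recursive feasibility, and safety whenever the ambiguity set contains the true distribution. It also shows that the closed loop costs no more than any member of the set that starts at the same state. Comparison with the initial trajectory then gives convergence. Comparison with the previous trajectory gives non-increasing cost for nested ambiguity sets. Comparison with a one-step move gives finite termination for separable costs, under their local reachability and cost condition, with a time bound common to all iterations. The proof needs no terminal-cost inequality, Bellman recursion, Lyapunov theorem, or continuity of the optimal value.
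\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{system} that repeats a task in an uncertain environment learns routes to its target and collects samples of the uncertainty. Zolanvari and Cherukuri~\cite{ZC23}, extending~\cite{ZC22}, use both in a scheme called DR-RC-Iterative-MPC. Past routes supply the terminal set and terminal cost of a predictive controller, as in learning MPC~\cite{RB18}. Past samples define a distributionally robust (DR) risk constraint, and routes that violate the updated constraint are discarded. Their main result is stated as four propositions: recursive feasibility and safety~\cite[Prop.~V.1]{ZC23}, convergence~\cite[Prop.~V.2]{ZC23}, and, under further hypotheses, non-increasing cost~\cite[Prop.~V.3]{ZC23} and finite termination~\cite[Prop.~VI.1]{ZC23}. We derive all four from one comparison lemma.

\subsubsection*{Literature review}

The proofs in~\cite{ZC23,RB18} follow the terminal-cost method of MPC~\cite{KG88,MRRS00}. One shows that the terminal set is control invariant and that the terminal cost decreases along a suitable input. One then appends that input to the shifted optimizer and estimates the cost of the result. In~\cite{ZC23}, convergence comes from a separately proved Lyapunov result. The comparison between iterations assumes that the optimal value is continuous at the target, and two more propositions give conditions for this.

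The shortest alternatives known to us avoid continuity by using nonnegativity of the costs. Li, Johansson, M{\aa}rtensson, and Bertsekas~\cite[Props.~3.1 and~3.3]{LJMB21} prove cost improvement for learning MPC in this way. They establish a one-step inequality for the terminal cost, write the problem as a value iteration, propagate the inequality by induction on the horizon, and apply two facts from dynamic programming. Stability is left to a separate argument. Recently, Bahari Kordabad \emph{et al.}~\cite[Thm.~3]{KMST26} obtained summable costs and convergence without continuity from inequalities between the optimal values at consecutive horizons, which follow from the terminal-cost inequality. Thus the fact that continuity is dispensable is not new.

Our proof uses another classical idea: if predictions extend to the end of the task and the tail of a prediction is again a prediction, then re-optimizing cannot increase the cost. It appears in infinite-horizon predictive control~\cite{R03}, in MPC with shift-invariant basis functions~\cite{MD19}, and as sequential consistency in rollout~\cite{BTW97}. The closest form of it is~\cite[Prop.~2.1]{B20}, which treats complete trajectories over a finite horizon; see also~\cite{LCLFB26} for repeated tasks. Bounding the time spent away from the target by the available cost is standard as well~\cite{SMR99}.

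\subsubsection*{Setup and contributions}

Sections~\ref{sec:prelim} to~\ref{sec:scheme} recall the problem, the scheme, and the standing assumptions of~\cite{ZC23}: a robustly safe initial trajectory, exact solution of feasible problems, and termination of earlier iterations. The algorithm is unchanged.

\emph{First}, in Section~\ref{sec:prop}, we apply the tail idea directly to the stored data. The terminal cost is itself a minimum over stored tails, so it merges with the minimization performed by the controller and never has to be estimated. The resulting comparison lemma gives feasibility, safety for reliable ambiguity sets, convergence, and non-increasing cost for nested ambiguity sets. The continuity hypothesis of~\cite[Prop.~V.3]{ZC23} is not used.

\emph{Second}, in Section~\ref{sec:one}, we obtain finite termination from the same lemma, under the separable cost and local one-step condition of~\cite[Prop.~VI.1]{ZC23}. We do not need to identify the optimal input near the target, and we omit the class-$\mathcal{K}$ hypothesis made there. The argument allows ties between optimizers and bounds the length of all iterations by one constant.

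Our proofs rely on no external result about MPC or dynamic programming. We do not revisit the auxiliary sufficient conditions or the reformulations of the risk constraint in~\cite{ZC23}, on which the four propositions do not depend.

\section{Preliminaries}\label{sec:prelim}

\subsubsection{Notation}
We write $\norm{\cdot}$ for the Euclidean norm and $[a]_+$ for $\max(a,0)$. We set $\min\emptyset=\infty$ and $a/\infty=0$ for $a\in\real$.

\subsubsection{Conditional Value-at-Risk}
Fix $\beta\in(0,1)$. The conditional value-at-risk of a bounded random variable $Z$ under a distribution $\mu$ is~\cite{RU00}
\[
\CVaR_\beta^\mu[Z]=\inf_{s\in\real}\bigl\{s+\beta^{-1}\mathbb{E}^\mu[Z-s]_+\bigr\}.
\]
Taking $s=\delta$ shows that
\begin{equation}\label{eq:cvar}
Z\le\delta \text{ everywhere}\quad\Longrightarrow\quad \CVaR_\beta^\mu[Z]\le\delta .
\end{equation}

\section{Problem Statement}\label{sec:problem}

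Let $\XX\subset\real^{n_x}$ and $\UU\subset\real^{n_u}$ be compact, with $0\in\UU$, and let $f:\real^{n_x}\times\real^{n_u}\to\real^{n_x}$. A \emph{trajectory} is an infinite sequence $z=(x_k,u_k)_{k\ge0}$ in $\XX\times\UU$ with
\[
x_{k+1}=f(x_k,u_k)\quad\text{for all }k\ge0 .
\]
It \emph{starts at} $x_0$, and it \emph{stays in} a set if all its states belong to that set. The \emph{shift} $\sigma z$ is obtained by deleting the first pair.

The target $x_F\in\XX$ satisfies $f(x_F,0)=x_F$. The stage cost $r:\XX\times\UU\to[0,\infty)$ is continuous and vanishes exactly at $(x_F,0)$. The cost of a trajectory is
\begin{equation}\label{eq:cost}
C(z):=\sum_{k=0}^\infty r(x_k,u_k)=r(x_0,u_0)+C(\sigma z).
\end{equation}
The constant trajectory $(x_F,0),(x_F,0),\dots$ is denoted $z_F$ and has zero cost. A finite run that ends at $x_F$ is regarded as a trajectory by continuing it with $z_F$.

The environment is described by a random variable $w$ with unknown distribution $\Pb$ on a compact set $\WW\subset\real^{n_w}$, a continuous function $g:\XX\times\WW\to\real$, and a tolerance $\delta>0$. The task is to go from $x_S\in\XX$ to $x_F$ at low cost, subject to
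\begin{equation}\label{eq:risk}
\CVaR_\beta^\Pb[g(x_t,w)]\le\delta\quad\text{for all }t\ge0 .
\end{equation}

\section{The Iterative Scheme}\label{sec:scheme}

This section restates Algorithms~1 and~2 of~\cite{ZC23}. Iteration $j$ produces a trajectory $z^j=(x_t^j,u_t^j)_{t\ge0}$ that starts at $x_S$. We write $J^j:=C(z^j)$ for its cost. The trajectory $z^0$ is supplied in advance.

\begin{assumption}[Robust initialization]\label{as:init}
The trajectory $z^0$ starts at $x_S$, satisfies $\sigma^{T_0}z^0=z_F$ for some finite $T_0\ge1$, and has $g(x_t^0,w)\le\delta$ for all $t\ge0$ and $w\in\WW$. \rend
\end{assumption}

\subsection{Components}

\subsubsection{Ambiguity sets}
The samples available after iteration $j\ge0$ determine a nonempty set $\DD^j$ of distributions on $\WW$. The states that satisfy the DR constraint form the set
\[
\XX^j:=\Bigl\{x\in\XX \;\Big|\; \sup_{\mu\in\DD^j}\CVaR_\beta^\mu[g(x,w)]\le\delta\Bigr\}.
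\]
For $\zeta\in(0,1)$, the set $\DD^j$ is \emph{$\zeta$-reliable} if it contains $\Pb$ with probability at least $\zeta$ over the samples. This is the reliability assumption~\cite[Eq.~(7)]{ZC23}. Nothing else about the construction of $\DD^j$ matters here.

\subsubsection{Retained trajectories}
The indices of the trajectories kept after iteration $j$ are $\II^0:=\{0\}$ and
\begin{equation}\label{eq:prune}
\II^j:=\bigl\{i\in\II^{j-1}\cup\{j\}\;\big|\; z^i\text{ stays in }\XX^j\bigr\}.
\end{equation}
By~\eqref{eq:cvar}, $z^0$ stays in every $\XX^j$, so $0\in\II^j$ for all $j$. In particular $x_S\in\XX^j$, so it is immaterial that the test in~\cite{ZC23} skips the initial state.

\subsubsection{Sampled safe set and terminal cost}
The \emph{stored tails} form the finite set
\[
\LL^j:=\{\sigma^tz^i\mid i\in\II^j,\ t\ge1\}\cup\{z^0\}.
\]
The sampled safe set $\SSs^j$ of~\cite{ZC23} records each such tail as a triple $(i,x_t^i,C(\sigma^tz^i))$. The terminal cost is
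\begin{equation}\label{eq:Q}
Q^j(x):=\min\{C(q)\mid q\in\LL^j\text{ starts at }x\}.
\end{equation}
It is finite exactly at the states recorded in $\SSs^j$.

\subsection{One Iteration}

Fix a horizon $K\ge1$. At time $t$ of iteration $j\ge1$, the controller solves the following problem with $x=x_t^j$:
\begin{equation}\label{eq:mpc}
\begin{aligned}
\min\quad &\sum_{k=0}^{K-1}r(x_k,u_k)+Q^{j-1}(x_K)\\
\text{s.t.}\quad &x_{k+1}=f(x_k,u_k),\quad 0\le k<K,\\
&x_k\in\XX^{j-1},\ u_k\in\UU,\quad 0\le k<K,\\
&x_0=x,\quad Q^{j-1}(x_K)<\infty .
\end{aligned}
\end{equation}
It takes $u_t^j$ to be the first input of a minimizer, with ties broken arbitrarily, and moves to $x_{t+1}^j=f(x_t^j,u_t^j)$. The iteration terminates at the first time $T_j$ at which the state equals $x_F$, and $z^j$ is then continued with $z_F$. We set $T_j=\infty$ if this never happens. After termination, $\DD^j$ and $\II^j$ are computed.

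The algorithms in~\cite{ZC23} presuppose the following.

\begin{assumption}[Execution of the scheme]\label{as:exec}
Problem~\eqref{eq:mpc} has a minimizer whenever it is posed and is feasible. Iteration $j$ is run only after all earlier iterations have terminated. \rend
\end{assumption}

We do not assume that the iteration under study terminates.

\section{Properties of the Scheme}\label{sec:prop}

Let Assumptions~\ref{as:init} and~\ref{as:exec} hold, and fix an iteration $j\ge1$ that is run. Call a trajectory $p$ a \emph{plan} if
\[
p\text{ stays in }\XX^{j-1}\quad\text{and}\quad\sigma^Kp\in\LL^{j-1}.
\]
That is, a plan obeys the DR constraint and follows a stored tail from step $K$ on. Plans have finite cost. Every $z^i$ with $i\in\II^{j-1}$ is a plan, since $K\ge1$. Moreover,
\begin{equation}\label{eq:shift}
p\text{ is a plan}\quad\Longrightarrow\quad\sigma p\text{ is a plan},
\end{equation}
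because $\sigma^K(\sigma p)=\sigma(\sigma^Kp)$ and the shift of a stored tail is a stored tail. In particular, $z_F$ is a plan.

We first note that the controller optimizes over plans.

\begin{lemma}[The controller selects a cheapest plan]\label{le:plan}
If some plan starts at $x$, then~\eqref{eq:mpc} is feasible, and each of its minimizers consists of the first $K$ steps of a cheapest plan starting at $x$.
\end{lemma}
\begin{proof}
Stored tails stay in $\XX^{j-1}$. Hence a plan starting at $x$ is precisely a feasible point of~\eqref{eq:mpc} followed by a tail $q\in\LL^{j-1}$ that starts at $x_K$. Its cost is $\sum_{k<K}r(x_k,u_k)+C(q)$. By~\eqref{eq:Q}, minimizing this over $q$ gives the objective of~\eqref{eq:mpc}.
\end{proof}

All the guarantees come from the next lemma.

\begin{lemma}[Comparison with plans]\label{le:comp}
For every $t\ge0$, some plan starts at $x_t^j$, and every such plan $p$ satisfies
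\begin{equation}\label{eq:comp}
C(\sigma^tz^j)\le C(p).
\end{equation}
\end{lemma}
\begin{proof}
The plan $z^0$ starts at $x_0^j$. Suppose some plan starts at $x_t^j$. By Lemma~\ref{le:plan}, $(x_t^j,u_t^j)$ is the first pair of a cheapest such plan $p_t$ (for $t\ge T_j$, take $p_t=z_F$). By~\eqref{eq:shift}, $\sigma p_t$ is a plan starting at $x_{t+1}^j$. So $p_t$ exists for all $t$, by induction, and
\[
C(p_{t+1})\le C(\sigma p_t)=C(p_t)-r(x_t^j,u_t^j).
\]
Summing gives, for all $n>t$,
\[
\sum_{s=t}^{n-1}r(x_s^j,u_s^j)\le C(p_t)-C(p_n)\le C(p_t)\le C(p).
\]
Let $n\to\infty$.
\end{proof}

For $\epsilon>0$, define
\[
m_\epsilon:=\min\{r(x,u)\mid (x,u)\in\XX\times\UU,\ \norm{x-x_F}\ge\epsilon\}.
\]
Then $m_\epsilon\in(0,\infty]$, since $r$ is continuous and positive on this compact set. The following theorem contains~\cite[Props.~V.1--V.3]{ZC23}.

\begin{theorem}[Feasibility, safety, convergence, and cost]\label{th:main}
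Under Assumptions~\ref{as:init} and~\ref{as:exec}, every iteration $j\ge1$ that is run has the following properties.
\begin{enumerate}
\item For all $t\ge0$, problem~\eqref{eq:mpc} is feasible at $x_t^j$ and $x_t^j\in\XX^{j-1}$. If $\DD^{j-1}$ is $\zeta$-reliable, then $z^j$ satisfies~\eqref{eq:risk} with probability at least $\zeta$.
\item $J^j\le J^i$ for every $i\in\II^{j-1}$. In particular, $J^j\le J^0$.
\item For each $\epsilon>0$, at most $J^0/m_\epsilon$ time-steps $t$ satisfy $\norm{x_t^j-x_F}\ge\epsilon$. Hence $x_t^j\to x_F$ as $t\to\infty$.
\item If iteration $j$ terminates and $\DD^j\subseteq\DD^{j-1}$, then
\[
\SSs^j=\SSs^{j-1}\cup\{(j,x_t^j,C(\sigma^tz^j))\mid t\ge1\}
\]
and $J^{j+1}\le J^j$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By Lemma~\ref{le:comp}, a plan starts at each $x_t^j$. So $x_t^j\in\XX^{j-1}$, and~\eqref{eq:mpc} is feasible by Lemma~\ref{le:plan}. By the definition of $\XX^{j-1}$, the event $\Pb\in\DD^{j-1}$ implies~\eqref{eq:risk} for $z^j$.

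(ii) Take $t=0$ and $p=z^i$ in~\eqref{eq:comp}.

(iii) Each such time-step contributes at least $m_\epsilon$ to $J^j$, and $J^j\le J^0<\infty$.

(iv) Every $z^i$ with $i\in\II^{j-1}\cup\{j\}$ stays in $\XX^{j-1}$, and $\XX^{j-1}\subseteq\XX^j$ because $\DD^j\subseteq\DD^{j-1}$. So~\eqref{eq:prune} discards nothing, which is the first claim. The second is (ii) for iteration $j+1$ with $i=j$.
\end{proof}

\begin{remark}[Steps that have been removed]
The terminal-cost method constructs a candidate of length $K$ at each step and bounds its terminal cost. The method of~\cite{LJMB21} instead compares optimal values at successive horizons. Both repair the fact that shifting a prediction shortens it. A plan has no last step, so its shift is already a candidate, with the exact cost given by~\eqref{eq:cost}. The only price is Lemma~\ref{le:plan}, which merges two minimizations and is the only place where $Q^{j-1}$ is used. Since retained trajectories are themselves plans, the comparison between iterations needs no further estimate. Propositions~A.1, V.4, and~VI.3 of~\cite{ZC23} are no longer required. \rend
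\end{remark}

\begin{remark}[Reliability]
The implication used in (i) holds for every realization of the samples. Safety therefore holds under whichever probability law is used to state reliability, and it holds for all times jointly. Reliability is a hypothesis here, as it is in the proof of~\cite[Prop.~V.1]{ZC23}. When verifying it, one should note that the number of samples can depend on the data through $T_1,\dots,T_{j-1}$. By a union bound, it suffices that for each $N\ge1$ the set built from the first $N$ samples misses $\Pb$ with probability at most $(1-\zeta)/(N(N+1))$. \rend
\end{remark}

\section{Locally $1$-step Reachable Systems}\label{sec:one}

We now apply~\eqref{eq:comp} to a plan that moves to the target in one step. The next assumption collects the form of the cost and hypothesis~(i) of~\cite[Prop.~VI.1]{ZC23}.

\begin{assumption}[Cheap one-step reachability]\label{as:one}
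The stage cost is $r(x,u)=r_x(x)+r_u(u)$, where $r_x\ge0$ vanishes exactly at $x_F$ and $r_u\ge0$ vanishes exactly at $0$. There is $c>0$ such that every $x\in\XX$ with $\norm{x-x_F}<c$ admits an input $v\in\UU$ with $f(x,v)=x_F$ and
\begin{equation}\label{eq:one}
r_u(v)\le r_u(u)+r_x(f(x,u))
\end{equation}
for all $u\in\UU$ with $f(x,u)\in\XX$. \rend
\end{assumption}

The proof in~\cite{ZC23} uses~\eqref{eq:one} to bound the predicted cost and identify the optimal input. We use it on the realized cost.

\begin{theorem}[Finite termination]\label{th:finite}
Under Assumptions~\ref{as:init}, \ref{as:exec}, and~\ref{as:one}, every iteration $j\ge1$ terminates, and
\[
T_j\le J^0/m_c+2 .
\]
\end{theorem}
\begin{proof}
By induction on $j$, we may assume that the earlier iterations have terminated. By Theorem~\ref{th:main}(iii), the first time $t$ with $\norm{x_t^j-x_F}<c$ satisfies $t\le J^0/m_c$. Let $v$ be the input that Assumption~\ref{as:one} provides at $x_t^j$. The pair $(x_t^j,v)$ followed by $z_F$ is a plan, because $x_t^j\in\XX^{j-1}$ and $z_F\in\LL^{j-1}$. So~\eqref{eq:comp}, and then~\eqref{eq:one} with $u=u_t^j$, give
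\begin{align*}
\sum_{s=t}^\infty\bigl(r_x(x_s^j)+r_u(u_s^j)\bigr)&\le r_x(x_t^j)+r_u(v)\\
&\le r_x(x_t^j)+r_u(u_t^j)+r_x(x_{t+1}^j).
\end{align*}
The last line consists of the first three terms of the series on the left. All other terms are nonnegative and must therefore vanish. In particular $r_x(x_{t+2}^j)=0$, so $T_j\le t+2$.
\end{proof}

\begin{remark}[Two final steps can be needed]
The proof of~\cite[Prop.~VI.1]{ZC23} asserts that the controller moves to $x_F$ in one step from any state where~\eqref{eq:one} holds. This can fail when minimizers are not unique. Take
\begin{gather*}
\XX=[-1,1],\quad \UU=[0,1],\quad x_S=1,\quad x_F=0,\\
f(x,u)=u-[x]_+,\quad r(x,u)=|x|+|u|,\quad g\equiv0,
\end{gather*}
and $K=2$. Let $z^0$ reach the target with the single input $1$. By the triangle inequality, \eqref{eq:one} holds on all of $\XX$ with $v=[x]_+$. Every feasible point of~\eqref{eq:mpc} at $x_S$ costs at least $1+u_0+|u_0-1|=2$. The inputs $(0,0)$ attain this value, with states $1,-1,0$. So the controller may move to $-1$ first, and then $T_1=2$. With $c=2$ we have $m_c=\infty$, so the bound in Theorem~\ref{th:finite} is attained. The statement of~\cite[Prop.~VI.1]{ZC23} is unaffected, as it follows from that theorem. \rend
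\end{remark}

\section{Conclusions}

The DR-RC-Iterative-MPC controller selects a cheapest trajectory from a set that is closed under the shift. Under the standing assumptions of~\cite{ZC23}, this gives recursive feasibility, satisfaction of the DR constraint, and the comparison~\eqref{eq:comp}. Convergence, non-increasing cost for nested ambiguity sets, and finite termination under the one-step condition each follow from one choice of plan in that comparison. The argument requires the shift of a stored tail to be a stored tail. It therefore does not cover the practical variant, mentioned in~\cite{ZC23}, in which a run is cut off and stored before it reaches the target.

\begin{thebibliography}{99}

\bibitem{ZC23}
A.~Zolanvari and A.~Cherukuri, ``Iterative risk-constrained model predictive control: A data-driven distributionally robust approach,'' arXiv:2308.11510, 2023.

\bibitem{ZC22}
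A.~Zolanvari and A.~Cherukuri, ``Data-driven distributionally robust iterative risk-constrained model predictive control,'' in \emph{European Control Conference}, 2022. arXiv:2111.12977.

\bibitem{RB18}
U.~Rosolia and F.~Borrelli, ``Learning model predictive control for iterative tasks. A data-driven control framework,'' \emph{IEEE Transactions on Automatic Control}, vol.~63, no.~7, pp.~1883--1896, 2018.

\bibitem{KG88}
S.~S. Keerthi and E.~G. Gilbert, ``Optimal infinite-horizon feedback laws for a general class of constrained discrete-time systems: Stability and moving-horizon approximations,'' \emph{Journal of Optimization Theory and Applications}, vol.~57, no.~2, pp.~265--293, 1988.

\bibitem{MRRS00}
D.~Q. Mayne, J.~B. Rawlings, C.~V. Rao, and P.~O.~M. Scokaert, ``Constrained model predictive control: Stability and optimality,'' \emph{Automatica}, vol.~36, no.~6, pp.~789--814, 2000.

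\bibitem{LJMB21}
Y.~Li, K.~H. Johansson, J.~M{\aa}rtensson, and D.~P. Bertsekas, ``Data-driven rollout for deterministic optimal control,'' in \emph{IEEE Conference on Decision and Control}, pp.~2169--2176, 2021. arXiv:2105.03116.

\bibitem{KMST26}
A.~Bahari Kordabad, R.~Majumdar, S.~Soudjani, and A.~Taheri, ``Rethinking terminal conditions in model predictive control with Lean verification,'' arXiv:2612.39465, 2026.

\bibitem{R03}
J.~A. Rossiter, \emph{Model-Based Predictive Control: A Practical Approach}. CRC Press, 2003.

\bibitem{MD19}
M.~Muehlebach and R.~D'Andrea, ``A method for reducing the complexity of model predictive control in robotics applications,'' arXiv:1903.07648, 2019.

\bibitem{BTW97}
D.~P. Bertsekas, J.~N. Tsitsiklis, and C.~Wu, ``Rollout algorithms for combinatorial optimization,'' \emph{Journal of Heuristics}, vol.~3, pp.~245--262, 1997.

\bibitem{B20}
D.~P. Bertsekas, ``Constrained multiagent rollout and multidimensional assignment with the auction algorithm,'' arXiv:2002.07407, 2020.

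\bibitem{LCLFB26}
Y.~Li, F.~Chen, Y.~Li, C.~Fan, and D.~P. Bertsekas, ``On-line policy iteration with trajectory-driven policy generation,'' arXiv:2604.15004, 2026.

\bibitem{SMR99}
P.~O.~M. Scokaert, D.~Q. Mayne, and J.~B. Rawlings, ``Suboptimal model predictive control (feasibility implies stability),'' \emph{IEEE Transactions on Automatic Control}, vol.~44, no.~3, pp.~648--654, 1999.

\bibitem{RU00}
R.~T. Rockafellar and S.~Uryasev, ``Optimization of conditional value-at-risk,'' \emph{Journal of Risk}, vol.~2, no.~3, pp.~21--41, 2000.

\end{thebibliography}

\end{document}
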